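# Limits of Contraction-Based Feedback Design for Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a feedback that stabilizes the variational system of a nonlinear time-delay plant can be converted into a controller that makes the plant contracting. The plants are time-varying functional differential equations with bounded Lipschitz derivatives and Lipschitz time dependence. We first show that, globally, the answer is no. There is a time-periodic plant with a uniformly bounded control contraction metric for which, under every controller, some arbitrarily close initial states separate arbitrarily far. We then quantify the loss. If a plant has a bounded trajectory, contraction from the ball of radius $R$ is achievable with overshoot polynomial in $R$, and each power of $R$ is a lower bound for some plant. Next, if the variational feedback also works along additively forced trajectories, we show that global contraction is achievable exactly when distances can be halved at one fixed scale. Plants that are linear up to a bounded term then meet this condition.

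## I. Introduction

In a control system with delays, one often needs all closed-loop solutions to approach each other, even when there is no equilibrium. This property is incremental stability [1]. Contraction theory verifies it on the variational system, which is linear [2], [3].

For analysis, nothing is lost by passing to the variational system. For exponential stability, incremental and differential Lyapunov functions are equivalent in the delay-free case [4]. Watanabe and Kawano [5] recently proved the same for Lyapunov–Krasovskii functionals. They motivate the differential approach by its tractability in design, and they design constant feedback gains.

Our objective is to decide whether the equivalence extends to design. A gain designed on the variational system generally depends on the state and is not the derivative of any feedback. The question is whether some other controller, possibly with memory, can replace it.

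#### Literature Review

Manchester and Slotine [6], with the amendment [7], showed that a control contraction metric allows every prescribed trajectory of a delay-free plant to be tracked exponentially. Their controller integrates the gain along a path from that trajectory to the current state. Finsler metrics are treated in [8], dynamic realizations in [9], and output feedback in [10].

These controllers are built around a reference trajectory. Tracking a reference is weaker than a uniform estimate between any two solutions under one controller. Such an estimate is available when the gain is integrable, as assumed in [11] and as holds for the constant gains of [5]. I know of no published result that rules out all controllers in the non-integrable case, or that determines how the overshoot must grow.

#### Contribution

Under Standing Assumption 2.1 below, we obtain three results.

- Differential stabilizability does not imply global incremental stabilizability, exponential or asymptotic, by any controller (Theorem 3.2). The counterexample is time-periodic.
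- If the plant has a bounded trajectory, differential stabilizability gives contraction from the ball of radius $R$ with overshoot $CR^\gamma$ (Theorem 3.3). No exponent works for all plants.
- If differential stabilizability also holds along forced trajectories, then exponential, asymptotic and single-scale incremental stabilizability are equivalent (Theorem 3.4). All three then hold for plants that are linear up to a bounded term (Corollary 3.5).

The obstruction is a winding number, which the variational system does not detect. Topological obstructions to feedback go back to [12]. That growth in homology forces expansion is a classical idea [13], and our plant resembles the alternately excited oscillators of [14]. The positive results use a discrete form of the path construction of [6], [9] and McShane's extension formula [15].

#### Organization

Section II introduces the plants and their variational systems. Section III states the main results. Section IV gives a time-invariant example without derivative bounds, and Section V concludes. The main proofs are in the Appendix.

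#### Notation

Fix $r>0$, and let $|\cdot|$ be the Euclidean norm. The space $\mathcal C=C([-r,0],\mathbb R^n)$ has the supremum norm $\|\cdot\|$, and $\mathcal B_R$ is its closed ball of radius $R$ about zero. On $\mathcal Z=\mathcal C\times\mathbb R^m$ we use $\|(\phi,u)\|=\|\phi\|+|u|$. We write $x_t(\theta)=x(t+\theta)$ and, for a pair of signals $z=(x,u)$, we write $z_t=(x_t,u(t))$. A prime on a signal refers to a second initial function $\phi'$.

## II. Preliminaries

### A. Trajectories and Standing Assumption

Consider the plant
$$\dot x(t)=f(t,x_t,u(t)),\qquad t\ge t_0\ge0. \tag{1}$$
Delay-free plants are the case in which $f$ depends on $x_t$ only through $x(t)$. Let $Df$ be the Fréchet derivative with respect to $\zeta\in\mathcal Z$.

**Standing Assumption 2.1.** The maps $f$ and $Df$ are continuous, and for some $L\ge1$,
$$|f(t,0)|\le L,\qquad \|Df(t,\zeta)\|\le L,\qquad \|Df(t,\zeta)-Df(t,\zeta')\|\le L\|\zeta-\zeta'\|,$$
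$$|f(t,\zeta)-f(t',\zeta)|\le L(1+\|\zeta\|)|t-t'|. \qquad\lhd$$

This assumption is in force except in Section IV. Inputs are locally bounded Borel functions. Each input and initial function $x_{t_0}=\phi$ determine a unique global solution, and we call $z=(x,u)$ a *trajectory*. A *forced trajectory* satisfies $\dot x=f(t,z_t)+w(t)$ almost everywhere, for some locally bounded Borel forcing $w$.

### B. Variational Systems

A *gain* is a continuous family of linear maps $K(t,\zeta):\mathcal C\to\mathbb R^m$ that is bounded and is Lipschitz in $\zeta$, uniformly in $t$. After enlarging $L$, both constants are at most $L$. The variational system under $\delta u=K\,\delta x_t$ is
$$\dot{\delta x}(t)=Df(t,z_t)\big(\delta x_t,\,K(t,z_t)\delta x_t\big). \tag{2}$$

**Definition 2.2.** The plant is *differentially stabilizable* with rate $\lambda>0$ if there are a gain $K$ and $k_0\ge1$ such that the solutions of (2) satisfy
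$$\|\delta x_t\|\le k_0e^{-\lambda(t-t_0)}\|\delta x_{t_0}\| \tag{3}$$
for every $t_0$ and along every trajectory. It is *robustly* differentially stabilizable if (3) holds along every forced trajectory. $\lhd$

A differential Lyapunov–Krasovskii functional for (2), in the sense of [5], certifies (3). Indeed, such a functional gives
$$k_1|\delta x(t)|^p+k_3\int_{s}^t|\delta x|^p\,d\tau\le k_2\|\delta x_s\|^p,\qquad t\ge s.$$
Solutions with unit initial norm are therefore uniformly bounded and uniformly Lipschitz after $t_0$. Among sufficiently many consecutive intervals of length $r$, one has a small integral and hence a small supremum. Restarting the inequality there shows that the norm halves in a uniform time.

If the functional is verified for all values of the Jacobians, as in the polytopic conditions of [5], it certifies the robust property.

## III. Incremental Stabilization

### A. Control Laws

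We use the widest notion of controller for the negative result and a concrete feedback for the positive ones.

**Definition 3.1.** A *control law* assigns an input $U(\cdot\,;t_0,\phi)$ to each initial time and initial function. No regularity in $(t_0,\phi)$ is required. The law is *contracting from* $\mathcal B\subset\mathcal C$, with overshoot $k$ and rate $\mu>0$, if its trajectories satisfy
$$\|z_t-z_t'\|\le ke^{-\mu(t-t_0)}\|\phi-\phi'\| \tag{4}$$
for all $t\ge t_0\ge0$ and $\phi,\phi'\in\mathcal B$. $\lhd$

Every static, dynamic, delayed or hybrid feedback with global solutions defines a control law once its initialization is fixed. For $\mathcal B=\mathcal C$, (4) is the uniform incremental exponential stability estimate of [5], together with the same estimate for the input.

Conversely, a control law defines the *sampled state feedback*
$$u(t)=U(t;t_j,x_{t_j}),\qquad t\in[t_j,t_{j+1}),\quad t_j=t_0+jT. \tag{5}$$
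Suppose that the law satisfies (4) and returns $\mathcal B$ into $\mathcal B$ after time $T$. If $\mu'<\mu$ and $T\ge(\ln k)/(\mu-\mu')$, each period reduces distances by the factor $e^{-\mu'T}$. Hence (5) satisfies (4) with overshoot $k$ and rate $\mu'$.

### B. An Obstruction for All Control Laws

Our first main result shows that the equivalence of [5] has no counterpart in design.

**Theorem 3.2.** For every $\gamma>0$ there is a smooth time-periodic plant
$$\dot x=f_0(t,x)+B(t)u,\qquad x\in\mathbb R^5,\quad u\in\mathbb R,\quad f_0(t,0)=0,$$
which satisfies Standing Assumption 2.1 and has the following properties.

1. It is differentially stabilizable. A certificate is $V=\delta x^\top M(t,x)\delta x$, where $M$ is smooth and positive definite, $M$ and $M^{-1}$ are bounded, and $\dot V\le-2\lambda V$ along (2).
2. There is $c>0$ such that, for every control law and every $R\ge16$, some distinct $\phi,\phi'\in\mathcal B_R$ give
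$$\sup_{t}|x(t)-x'(t)|\ge cR^\gamma\|\phi-\phi'\|.$$
3. For every control law and every $\epsilon>0$, some $\phi,\phi'$ with $\|\phi-\phi'\|\le\epsilon$ give $\sup_t|x(t)-x'(t)|\ge1/\epsilon$.

There is also a time-periodic plant with a distributed delay that satisfies Standing Assumption 2.1, is robustly differentially stabilizable, and has properties 2 and 3.

*Proof.* See Appendix A. ∎

The matrix $M$ is a uniformly bounded control contraction metric in the sense of [6]. Property 3 nevertheless excludes even uniform incremental Lyapunov stability.

### C. Polynomial Overshoot

The growth in Theorem 3.2 is the worst kind that can occur.

**Theorem 3.3.** Suppose that (1) is differentially stabilizable with rate $\lambda$. Suppose also that it has a trajectory $z^*$ with $\|z^*_t\|\le R_*$ for all $t\ge0$, where $R_*\ge1$. Then, for each $\mu\in(0,\lambda)$, there are $C,\gamma>0$ with the following property. For every $R\ge8R_*$, some sampled state feedback with period at most $C\ln R$ is contracting from $\mathcal B_R$ with rate $\mu$ and overshoot $CR^\gamma$.

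*Proof.* See Appendix B. ∎

The feedback depends on $R$. The exponent $\gamma$ comes from a compactness argument and is not explicit.

### D. A Criterion for Global Contraction

We next identify what must be added to a robust differential design to obtain an overshoot independent of $R$.

**Theorem 3.4.** If (1) is robustly differentially stabilizable, the following are equivalent.

1. Some sampled state feedback is contracting from $\mathcal C$.
2. For some control law and some $\beta\in\mathcal{KL}$, we have $\|z_t-z_t'\|\le\beta(\|\phi-\phi'\|,t-t_0)$ for all $t\ge t_0\ge0$ and all $\phi,\phi'$.
3. There are a control law and constants $D,T,c>0$ such that, for every $t_0$, the inequality $\|\phi-\phi'\|\le D$ implies
$$\|x_{t_0+T}-x'_{t_0+T}\|\le D/2,\qquad \sup_{t_0\le t\le t_0+T}\|z_t-z'_t\|\le c.$$

*Proof.* See Appendix C. ∎

In item 3, the law may be discontinuous and $D$ may be arbitrarily large. Thus, for a robust design, non-integrability matters only at large distances. The last part of Theorem 3.2 shows that item 3 can fail. It cannot fail in the following class, which includes the example of [5].

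**Corollary 3.5.** Let $f(t,\zeta)=\mathcal L(t)\zeta+g(t,\zeta)$, where $\mathcal L$ is a continuous family of linear maps and $g$ is bounded. If (1) is robustly differentially stabilizable, then some sampled state feedback is contracting from $\mathcal C$.

*Proof.* See Appendix D. ∎

## IV. Example

Without derivative bounds, an obstruction appears already for time-invariant planar plants, and the overshoot can grow arbitrarily fast.

**Proposition 4.1.** Let $k_1,k_2,\dots$ be positive numbers. There is a smooth forward complete plant $\dot x=f_0(x)+B(x)u$, with $x\in\mathbb R^2$ and $u\in\mathbb R$, with the following properties.

1. There are a smooth metric $M(x)$, with $M$ and $M^{-1}$ bounded, and a smooth $K(x,u)$, affine in $u$, such that $V=\delta x^\top M\delta x$ satisfies $\dot V=-2V$ under $\delta u=K\delta x$.
2. For each $j$, no control law achieves $|x(t)-x'(t)|\le k_j|x(0)-x'(0)|$ for all $t\ge0$ and all initial states of norm $2\cdot4^j$.

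*Proof.* We construct a function $F$ with very long level curves and with $|\nabla F|$ bounded above and away from zero. The construction follows that of the von Koch curve.

*A basic block.* Let $Q=(0,1)\times(-\frac12,\frac12)$. Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$, compactly supported in the two factors of $Q$, with $\chi_1=1$ on $[\frac18,\frac78]$ and $\chi_2=1$ on $[-\frac14,\frac14]$. Let $\omega$ be smooth and supported in $(\frac18,\frac78)$, with slope $\pm8$ on finitely many intervals of total length at least $\frac12$. Make its amplitude so small that $|\omega|<\frac18$ and that $g=x_2-\omega(x_1)\chi_2(x_2)$ has $\partial_2g>0$.

Let $\vartheta$ be smooth with positive derivative, with $\vartheta(s)=s/\sqrt{65}$ near zero and $\vartheta(s)=s$ for $|s|\ge\frac18$. Put
$$H=g+\chi_1(x_1)\big(\vartheta(g)-g\big).$$
Then $\partial_2H>0$, and $H=x_2$ outside a compact subset of $Q$. The zero set of $H$ contains segments of total length more than $4$, near which $H$ is affine with unit gradient.

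*The function $F$.* Start with $|x|$. Near each point $(0,4^j)$, $j\ge1$, apply a scaled copy of one local $C^1$-small perturbation, so that $F=x_2$ near that point.

Whenever $F-4^j$ equals the second coordinate on a square $\varepsilon Q$, in some orthonormal affine frame, we may replace it there by $\varepsilon H(x/\varepsilon)$. Cover half of the available segments by small disjoint squares of this kind and make the replacement. The new segments have at least twice the total length of the old ones, and the new values of $|\nabla F|$ are values of $|\nabla H|$.

After finitely many repetitions for each $j$, the level set $\{F=4^j\}$ is longer than $4\pi4^jk_j$. The function $F$ is proper and, away from the origin, smooth and without critical points. Its positive level sets are therefore Jordan curves.

*The plant.* Let $\perp$ denote rotation by a right angle, and set
$$f_0=-F\nabla F/|\nabla F|^2,\qquad B=F(\nabla F)^\perp,\qquad \tau=B/|B|,\qquad M=\nabla F\nabla F^\top+\tau\tau^\top.$$
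Near the origin, $f_0=-x$, $B=x^\perp$ and $M=I$.

Every input gives $\dot F=-F$. Hence the plant is forward complete and $\frac{d}{dt}(\nabla F^\top\delta x)=-\nabla F^\top\delta x$. Moreover,
$$\tfrac{d}{dt}(\tau^\top\delta x)=\ell(x,u)\delta x+|B|\,\delta u$$
with $\ell$ affine in $u$. The choice $K=-(\ell+\tau^\top)/|B|$ vanishes near the origin and gives $\dot V=-2V$.

Suppose that the estimate in item 2 holds. Then $x(t)$ is jointly continuous in $t$ and the initial state on the circle, and it never vanishes. At $t=\ln2$, the image of the circle lies in $\{F=4^j\}$ and winds once around the origin. It therefore covers that curve. The curve then has length at most $4\pi4^jk_j$, a contradiction. ∎

## V. Conclusion

We have shown that the differential and incremental frameworks, although equivalent in analysis, differ in design for every class of controllers. For plants with the stated derivative bounds and a bounded trajectory, the worst-case overshoot is polynomial in the size of the initial set. For robust differential designs, a single-scale condition decides whether it can be made constant.

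Our counterexamples use either periodic time dependence or unbounded derivatives. Whether a time-invariant plant satisfying Standing Assumption 2.1 can show the same obstruction is not settled here.

## Appendix

### A. Proof of Theorem 3.2

*The plant.* Fix an integer $d>\max\{256,16^{1+\gamma}\}$, and put $s_l=16^l$. Choose smooth functions $\eta,\tilde\eta:\mathbb R\to[0,1]$ as follows:

- $\eta$ is supported in $(\frac12,\frac32)$, equals $1$ on $[\frac78,\frac98]$, and has $|\eta'|\le4$;
- $\tilde\eta$ is supported in $(\frac14,2)$ and equals $1$ on $[\frac12,\frac32]$.

For $y\in\mathbb C$ and $b\in\mathbb R$, define
$$G(y,b)=\sum_{l\ge1}s_{l-1}\,\eta\Big(\frac{|y|}{s_l}\Big)\Big(\frac{y}{|y|}\Big)^{d}e^{\mathrm ib/s_l},\qquad 
\kappa(y)\delta y=-d\sum_{l\ge1}s_l\,\tilde\eta\Big(\frac{|y|}{s_l}\Big)\operatorname{Im}\frac{\delta y}{y}.$$
In each sum the supports are disjoint. By scaling, all derivatives of $G$ and $\kappa$ of positive order are bounded, and $\|\kappa\|\le4d$. The variation $\delta b=\kappa(y)\delta y$ cancels the variation of the phase $d\arg y+b/s_l$. Only the variation of the modulus remains, so
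$$|DG(y,b)(\delta y,\kappa(y)\delta y)|\le\tfrac14|\delta y|\qquad\text{for all }y,b. \tag{6}$$

Let $0<\varepsilon\le10^{-3}$ be chosen below. Let $a\ge0$ be smooth and $3$-periodic, supported in $(0,\frac12)+3\mathbb Z$, with $\int_0^3a\,dt=\ln(1/\varepsilon)$. The state is $x=(y,v,b)\in\mathbb C\times\mathbb C\times\mathbb R$, and the plant is
$$\dot b=a(t)u,\qquad \dot v=a(t-1)\big(G(y,b)-v\big),\qquad \dot y=a(t-2)(v-y). \tag{7}$$
It satisfies Standing Assumption 2.1. The three variables move one after another. Over a period starting at a multiple of $3$, the input determines the new value $b^+$, and then
$$v^+=\varepsilon v+(1-\varepsilon)G(y,b^+),\qquad y^+=\varepsilon y+(1-\varepsilon)v^+. \tag{8}$$

*Property 1.* Use the gain $\delta u=\kappa(y)\delta y-\delta b$ and the norm
$$|\delta x|_P^2=\delta x^\top P\delta x=|\delta y|^2+|\delta v|^2+\frac{\delta b^2}{(16d)^2}.$$
Then $\delta b^+=\kappa\delta y+\varepsilon(\delta b-\kappa\delta y)$. By (6) and (8), each of $|\delta y^+|$, $|\delta v^+|$ and $|\delta b^+|/(16d)$ is at most $(\frac14+C\varepsilon)|\delta x|_P$, with $C$ independent of $\varepsilon$. Since $\sqrt3/4<\frac12$, we can fix $\varepsilon$ so that
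$$|\delta x^+|_P\le\tfrac12|\delta x|_P. \tag{9}$$

For $t\in[0,3]$, let $\Phi$ be the transition matrix of (2) from $0$ to $t$. For $t\le1$, it depends only on $t$ and on $y$, which is constant there. For $t\ge\frac12$, the input does not act, so $x(t)$ determines the solution on $[\frac12,t]$. Thus $\Phi=\Phi(t,x(t))$ is a smooth function of time and the current state. Both $\Phi$ and $\Phi^{-1}$ are bounded, because the coefficients of (2) are bounded.

Define $\lambda$ by $e^{6\lambda}=4$. Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $[0,\frac52]$ and to $1$ near $3$. Put
$$M(t,x)=e^{-2\lambda t}\big[(1-\sigma(t))\,\Phi^{-\top}P\Phi^{-1}+4\sigma(t)P\big].$$
This equals $e^{-2\lambda t}P$ near $t=0$ and $e^{-2\lambda(t-3)}P$ near $t=3$. It therefore has a smooth periodic extension, with $M$ and $M^{-1}$ bounded.

Along (2), $\Phi^{-1}\delta x$ is constant on $[0,3]$, and $\delta x$ is constant on $[\frac52,3]$. By (9),
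$$\frac{d}{dt}\big(e^{2\lambda t}V\big)=\dot\sigma(t)\big(4|\delta x(3)|_P^2-|\delta x(0)|_P^2\big)\le0.$$
This proves property 1.

*Properties 2 and 3.* Fix a control law, $t_0=0$, and integers $1\le q\le l$. Consider the constant initial functions
$$(y,v,b)=\big(s_le^{2\pi\mathrm ih/d^q},0,0\big),\qquad h\in\mathbb Z/d^q\mathbb Z.$$
Write $x_j^h=(y_j^h,v_j^h,b_j^h)$ for the corresponding states at time $3j$. We claim that
$$|x_j^{h+1}-x_j^h|\ge\frac{s_{l-q}}{10d}\qquad\text{for some }h\text{ and some }0\le j\le q. \tag{10}$$

First, whatever the inputs are,
$$\big||y_j^h|-s_{l-j}\big|\le s_{l-j}/8,\qquad |v_j^h|\le2s_{l-j},\qquad 0\le j\le q. \tag{11}$$
This holds for $j=0$. Assume it for some $j<q$, and put $s=s_{l-j-1}$ and $G^h=G(y^h_j,b^h_{j+1})$. Then $|G^h|=s$, and (8) gives
$$|y^h_{j+1}-G^h|\le(2+18+32)\varepsilon s\le s/8,\qquad |v^h_{j+1}|\le(32\varepsilon+1)s\le2s. \tag{12}$$
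This proves (11) by induction.

Suppose that (10) fails. Let $\theta_j^h\in(-\pi,\pi]$ be the argument of $y_j^{h+1}/y_j^h$. By (11),
$$|\theta_j^h|\le\arcsin\frac{8}{70d}\le\frac1{5d}. \tag{13}$$
For fixed $j<q$, let $\psi^h\in(-\pi,\pi]$ be the argument of $y_{j+1}^h/G^h$. By (12), $|\psi^h|\le\frac15$. The formula for $G$ gives, modulo $2\pi$,
$$\theta_{j+1}^h=d\,\theta_j^h+\frac{b_{j+1}^{h+1}-b_{j+1}^h}{s_{l-j}}+\psi^{h+1}-\psi^h.$$
Both sides have absolute value less than $1$, so this is an equality of real numbers.

When we sum over the cyclic index $h$, the terms in $b$ and $\psi$ cancel. In particular, the inputs disappear. Since $\sum_h\theta_0^h=2\pi$, we obtain $\sum_h\theta_q^h=2\pi d^q$. This contradicts (13), because the sum has $d^q$ terms. Hence (10) holds.

Neighboring initial functions are at distance at most $2\pi16^ld^{-q}$. With $q=l$, (10) gives an amplification of at least
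$$\frac{(d/16)^l}{20\pi d}\ge\frac{16^{l\gamma}}{20\pi d}.$$
Taking the largest $l$ with $16^l\le R$ proves property 2. With $l=2q$, the initial distance is at most $2\pi(256/d)^q$, which tends to zero. The separation is at least $16^q/(10d)$, which tends to infinity. This proves property 3.

*The plant with delay.* Let $\bar y_j$ be the average of $y$ against a fixed smooth probability density, translated to have support in $(3j-\frac12,3j)$. During the $j$th period, replace $G(y,b)$ by $G(\bar y_j,b)$ in (7), and replace $\kappa(y)$ by $\kappa(\bar y_j)$ in the gain. Cut the gain off smoothly in time where $a$ vanishes. The maximal delay is $2$, and rescaling time makes it $r$. Standing Assumption 2.1 still holds.

For the trajectories used above, $\bar y_j=y(3j)$, so properties 2 and 3 are unchanged.

Now take a forced trajectory and any $j$ with $3j-\frac12\ge t_0$. The variation $\delta y$ is constant on $[3j-\frac12,3j+2]$, so the variation of $\bar y_j$ is $\delta y(3j)$. The same point $\bar y_j$ appears in $G$ and in $\kappa$. Since (6) holds for every $b$, the proof of (9) applies even if the forcing moves $b$. The coefficients of (2) are bounded, so (3) follows. ∎

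### B. Proof of Theorem 3.3

We begin with a lemma that corrects a contracting family of approximate trajectories. It is also used in Appendices C and D.

**Lemma B.1.** Let (1) be differentially stabilizable with rate $\lambda$, and let $0<\mu<\lambda$. Fix $t_0$, a set $\mathcal B\subset\mathcal C$, and $R,\Lambda\ge0$. Suppose that each $\phi\in\mathcal B$ is assigned a forced trajectory $z^0$, with forcing $w$, such that
$$\|\phi-x^0_{t_0}\|\le R,\qquad |w(t)|\le R,$$
$$\|z_t^0-z_t^{0\prime}\|+|w(t)-w'(t)|\le\Lambda e^{-\mu(t-t_0)}\|\phi-\phi'\|.$$
If some $w$ is nonzero, assume robust differential stabilizability with rate $\lambda$.

Then there are trajectories $z$ with $x_{t_0}=\phi$ that satisfy (4) on $\mathcal B$. Their overshoot depends only on $R$, $\Lambda$, $\mu$, the plant and the gain. If every $w$ vanishes, then also
$$\|z_t-z^0_t\|\le C_0e^{-\mu(t-t_0)}\|\phi-x^0_{t_0}\|, \tag{14}$$
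where $C_0$ is independent of $R$, $\Lambda$ and $t_0$.

*Proof.* We measure time from $t_0$ and suppress it in the following maps:
$$J(\zeta)\psi=(\psi,K(\zeta)\psi),\qquad A(\zeta)=Df(\zeta)J(\zeta),\qquad E(\zeta,\psi)=f(\zeta+J(\zeta)\psi)-f(\zeta).$$
For $\|\psi\|,\|\psi'\|\le\rho\le1$ and $c=2L(1+L)^2$, we have
$$|E(\zeta,\psi)-E(\zeta',\psi')-A(\zeta)(\psi-\psi')|\le c\rho\big(\|\psi-\psi'\|+\|\zeta-\zeta'\|\big). \tag{15}$$
To see this, first change $\psi$ to $\psi'$ and use the Lipschitz bound on $Df$. Then change $\zeta$ to $\zeta'$ in the formula
$$E(\zeta,\psi')=\int_0^1Df(\zeta+sJ(\zeta)\psi')J(\zeta)\psi'\,ds.$$

Let $z$ be a possibly forced trajectory covered by the hypothesis, and let $X(t,s)$ be the fundamental matrix of (2). It is bounded on $[s,s+r]$ by Gronwall's inequality. Its segment at time $s+r$ is continuous, so (3) applies from then on. By the variation-of-constants formula [16, Ch. 6], a forcing $\xi$ adds $\int_0^tX(t,s)\xi(s)\,ds$ to the solution. Hence, for a uniform $C_1\ge1$, the solutions of $\dot e=A(z_t)e_t+\xi$ satisfy
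$$\|e_t\|\le C_1\Big(e^{-\lambda t}\|e_0\|+\int_0^te^{-\lambda(t-s)}|\xi(s)|\,ds\Big).$$
Fix $\rho\in(0,1]$ such that $\nu=\lambda-C_1c\rho>\mu$. As long as $|\xi(t)|\le c\rho\|e_t\|+g(t)$, Gronwall's inequality gives
$$\|e_t\|\le C_1\Big(e^{-\nu t}\|e_0\|+\int_0^te^{-\nu(t-s)}g(s)\,ds\Big). \tag{16}$$

Choose an integer $N>C_1R(1+1/\nu)/\rho$. For $i=1,\dots,N$, let $z^i$ be the forced trajectory with initial function $x_0^0+\frac iN(\phi-x^0_0)$, forcing $(1-\frac iN)w$, and input
$$u^i(t)=u^{i-1}(t)+K(z_t^{i-1})(x^i_t-x_t^{i-1}).$$
Then $z^N$ is a trajectory starting at $\phi$. The difference $e=x^i-x^{i-1}$ satisfies
$$\dot e=E(z_t^{i-1},e_t)-w/N,\qquad z^i_t=z_t^{i-1}+J(z_t^{i-1})e_t. \tag{17}$$

While $\|e_t\|\le\rho$, we apply (15) with $\psi'=0$ and $\zeta'=\zeta$, and then (16) with $g=|w|/N$. This gives $\|e_t\|\le C_1R(1+1/\nu)/N<\rho$. By continuity, the bound holds for all $t$. If $w=0$, the same argument gives $\|e_t\|\le C_1e^{-\nu t}\|\phi-x^0_0\|/N$. Summing over $i$ proves (14) with $C_0=(1+L)C_1$.

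Finally, suppose that $z^{i-1}$ satisfies (4) with overshoot $\Lambda_{i-1}$, where $\Lambda_0=\Lambda$. Applying (15) and (16) to $e-e'$ gives
$$\|e_t-e'_t\|\le C_1\Big(1+\Lambda+\frac{c\Lambda_{i-1}+\Lambda}{\nu-\mu}\Big)e^{-\mu t}\|\phi-\phi'\|.$$
By (17) and $\|e'_t\|\le1$,
$$\|z_t^i-z_t^{i\,\prime}\|\le(1+L)\big(\|z_t^{i-1}-z_t^{i-1\,\prime}\|+\|e_t-e'_t\|\big).$$
Thus $z^i$ satisfies (4) as well, and induction completes the proof. ∎

Apply the lemma with $z^0=z^*$ for every $\phi$. For each $R$, we obtain a law $U_R$ that is contracting from $\mathcal B_R$ with some overshoot $k(R)$, and whose trajectories satisfy
$$\|z_t\|\le R_*+C_0e^{-\mu(t-t_0)}(R+R_*). \tag{18}$$
The bound on $k(R)$ from this proof is exponential in $R$. The next lemma is the source of the polynomial bound.

**Lemma B.2.** Under the hypotheses of Theorem 3.3, there are $T_1,\Lambda_1\ge1$ with the following property. For every $R\ge8R_*$, some control law satisfies
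$$\|x_{t_0+T_1}\|\le R/2,\qquad \sup_{t_0\le t\le t_0+T_1}\|z_t-z'_t\|\le\Lambda_1\|\phi-\phi'\|$$
for all $t_0$ and all $\phi,\phi'\in\mathcal B_R$.

*Proof.* First apply $u=0$ for time $r$. During this interval, the state is $e^{Lr}$-Lipschitz in $\phi$. Since $|f(t,\zeta)|\le L(1+\|\zeta\|)$, the function $\psi=x_{t_0+r}/R$ has norm and Lipschitz constant at most some $c_1$, independent of $R$ and $t_0$. Let $\mathcal S\subset\mathcal C$ be the set of all functions with these two bounds.

For $\iota=(\tau,R)$ with $\tau\ge0$ and $R\ge8R_*$, consider the rescaled plant
$$f_\iota(t,\zeta)=f(\tau+t,R\zeta)/R.$$
Rescaling $U_{c_1R}$ gives an input map $W_\iota$ for this plant on $\mathcal S$. It is $k(c_1R)$-Lipschitz. By (18), its trajectories satisfy
$$\|z_t\|\le\tfrac18+C_0(c_1+1)e^{-\mu t}.$$
Fix $T\ge1$ at which the right-hand side is at most $\frac14$. These trajectories are uniformly bounded, and their states are uniformly Lipschitz in time. Hence all their values $z_t$ lie in one compact set $\mathcal K\subset\mathcal Z$, independent of $\iota$.

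By Standing Assumption 2.1, the functions $f_\iota$ are uniformly bounded and equicontinuous on $[0,T]\times\mathcal K$. By the Arzelà–Ascoli theorem, there are finitely many indices $\iota_j=(\tau_j,R_j)$ such that every $f_\iota$ is within $e^{-LT}/(4T)$ of some $f_{\iota_j}$ on this set.

Given $\iota=(t_0+r,R)$, choose such a $j$ and apply the input $W_{\iota_j}(\psi)$ to the plant $f_\iota$. By Gronwall's inequality, its state differs from that of $f_{\iota_j}$ by at most $\frac14$ on $[0,T]$. The final norm is therefore at most $\frac12$.

The input is Lipschitz in $\psi$ with constant at most $\max_jk(c_1R_j)$, which is independent of $\iota$. Gronwall's inequality then gives a uniform Lipschitz constant for the state. Undoing the scaling preserves these constants and proves the lemma with $T_1=r+T$. ∎

We now prove the theorem. Let $q$ be the least integer with $R\le8R_*2^q$, so that $0\le q\le\log_2R$. Apply Lemma B.2 $q$ times, starting with radius $8R_*2^q$. The state is then in $\mathcal B_{8R_*}$, and we continue with $U_{8R_*}$. The resulting law satisfies (4) with overshoot
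$$k(8R_*)\big(\Lambda_1e^{\mu T_1}\big)^q\le k(8R_*)R^\gamma,\qquad \gamma=\log_2\big(\Lambda_1e^{\mu T_1}\big).$$
By (18), its states remain in $\mathcal B_{2R_*}\subset\mathcal B_R$ after a time $qT_1+O(1)$.

Carry out this construction with a rate between the desired $\mu$ and $\lambda$. The observation after (5) then gives the sampled feedback, with period $O(\ln R)$. ∎

### C. Proof of Theorem 3.4

The implications $1\Rightarrow2\Rightarrow3$ are immediate. We prove $3\Rightarrow1$, measuring time from $t_0$. All constants below are independent of $t_0$.

*Step 1: contraction up to a constant.* Restart the law of item 3 every $T$ units of time, and let $d_j=\|x_{jT}-x'_{jT}\|$. Divide the segment between the two states into at most $d_j/D+1$ pieces of length at most $D$. This gives $d_{j+1}\le d_j/2+D/2$, and hence $d_j\le2^{-j}d_0+D$. It also gives $\|z_t-z'_t\|\le c(d_j/D+1)$ during the $j$th period.

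Fix $0<\mu<\min\{\lambda,(\ln2)/T\}$ and put $\Lambda=2c/D$. Then
$$\|z_t-z_t'\|\le\Lambda e^{-\mu t}\|\phi-\phi'\|+2c. \tag{19}$$

*Step 2: removing the constant.* Let $\mathcal D$ be a countable dense subset of $\mathcal C$. For each scalar component $y(t;\phi)$ of $(x(t),u(t))$, define, following [15],
$$\tilde y(t;\phi)=\inf_{\psi\in\mathcal D}\big\{y(t;\psi)+\Lambda e^{-\mu t}\|\phi-\psi\|\big\}.$$
By (19) and density, $|\tilde y-y|\le2c$. The function $\tilde y$ is Borel in $t$ and $\Lambda e^{-\mu t}$-Lipschitz in $\phi$. The resulting signals $(\tilde x,\tilde u)$ contract, but they need not solve a differential equation.

*Step 3: a forced trajectory.* Put $\ell=\mu+2Le^{\mu r}$. Define $z^0=(x^0,\tilde u)$ by
$$\dot x^0=f(t,x^0_t,\tilde u)+w,\qquad w=\ell(\tilde x-x^0),\qquad x^0_0=\phi.$$

We use the following estimate. Suppose that $|\dot e+\ell e|\le L\|e_t\|+ge^{-\sigma t}$, with constants $g\ge0$ and $0\le\sigma\le\mu$. Let $S(t)=\sup_{-r\le s\le t}e^{\sigma s}|e(s)|$. Variation of constants gives
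$$S\le\|e_0\|+\frac{Le^{\mu r}S+g}{\ell-\mu},\qquad\text{and hence}\qquad S\le2\|e_0\|+g/L. \tag{20}$$

For $e=x^0-x$, we have $e_0=0$ and
$$\dot e+\ell e=f(t,x_t^0,\tilde u)-f(t,x_t,u)+\ell(\tilde x-x).$$
By Step 2 and (20) with $\sigma=0$, the difference $e$ is uniformly bounded. Therefore $w=\ell(\tilde x-x)-\ell e$ is uniformly bounded.

For $e=x^0-x^{0\prime}$, Step 2 lets us apply (20) with $\sigma=\mu$ and with $g$ a constant multiple of $\|\phi-\phi'\|$. It follows that
$$\|z^0_t-z_t^{0\prime}\|+|w(t)-w'(t)|\le\Lambda'e^{-\mu t}\|\phi-\phi'\|$$
for a uniform $\Lambda'$.

Lemma B.1 with $\mathcal B=\mathcal C$ now gives a law that is contracting from $\mathcal C$. The feedback (5), with a sufficiently long period, proves item 1. ∎

### D. Proof of Corollary 3.5

Let $|g|\le c_g$. Since $f$ is $L$-Lipschitz and $g$ is bounded, $\|\mathcal L(t)\|\le L$. We call $\dot x=\mathcal L(t)z_t$ the linear plant. For the same initial function and input, its state differs from that of (1) by at most $\Delta(T)=c_gTe^{LT}$ over a horizon $T$. We verify item 3 of Theorem 3.4.

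Fix $\mu\in(0,\lambda)$, an initial time, a horizon $T$, and $\psi\in\mathcal C$ with $\|\psi\|=1$. Apply (14) with $\phi=R\psi$, taking for $z^0$ the trajectory with zero initial function and zero input. Divide the resulting input by $R$. We obtain an input $u_\psi$ with $|u_\psi|\le C_0$. After time $T$, it brings the linear plant from $\psi$ to a state of norm at most
$$C_0e^{-\mu T}+2\Delta(T)/R\le2C_0e^{-\mu T},$$
provided that $R$ is large.

Next we build a linear law. Starting from $\phi$, apply zero input to the linear plant for time $r$. The resulting state $\psi$ is linear in $\phi$. Its norm and Lipschitz constant are at most $c_1\|\phi\|$, for a uniform $c_1$.

Interpolate $\psi$ linearly on $N$ equal subintervals of $[-r,0]$. This gives $\psi=\sum_i\alpha_i\psi_i+\tilde\psi$. Each $\psi_i$ is a coordinate vector multiplied either by $1$ or by a ramp that rises from $0$ to $1$ on one subinterval and is constant elsewhere. The coefficients $\alpha_i$ are the components of $\psi(-r)$ and of the increments of $\psi$. They are linear in $\phi$, and
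$$\sum_i|\alpha_i|\le nc_1(1+r)\|\phi\|,\qquad \|\tilde\psi\|\le c_1r\|\phi\|/N.$$

Apply the input $\sum_i\alpha_iu_{\psi_i}$ from time $t_0+r$. At time $t_0+r+T$, the state of the linear plant has norm at most
$$\Big(2C_0e^{-\mu T}nc_1(1+r)+e^{LT}c_1r/N\Big)\|\phi\|.$$
Choose first $T$ and then $N$ so that this is at most $\|\phi\|/4$. The law is linear in $\phi$ and bounded uniformly in $t_0$.

Applied to (1), the same law gives
$$\|x_{t_0+r+T}-x'_{t_0+r+T}\|\le\tfrac14\|\phi-\phi'\|+2\Delta(r+T).$$
On the whole horizon it gives $\|z_t-z_t'\|\le C\|\phi-\phi'\|+2\Delta(r+T)$, for a uniform $C$. Item 3 of Theorem 3.4 therefore holds with horizon $r+T$ and $D=8\Delta(r+T)+1$. ∎
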